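\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Odd}{\mathbb{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{M\"obius inversion and the exact Bell threshold of\\ Greenberger--Horne--Zeilinger correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recently, Schneider, Ullrich, and Vyb\'\i ral used M\"obius inversion to compare the $\ell_1$-norms of expansions in cosines and in dilated triangle waves. We apply this idea to Bell inequalities. Equatorial spin measurements on a noisy $N$-qubit Greenberger--Horne--Zeilinger (GHZ) state produce the correlation $v\cos(\varphi_1+\dots+\varphi_N)$. We show that for every $N\ge4$ it has a local hidden variable model if, and only if,
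\[
v\le 2\Bigl(\frac2\pi\Bigr)^N(1+2^{-N})\frac{\zeta(2N)}{\zeta(N)}.
\]
For four parties the threshold is $34/105$. The proof describes all local correlations with the same symmetries. As consequences, we obtain the sharp asymptotics of the white noise threshold under arbitrary projective measurements, and the exact threshold under such measurements for a family of noisy GHZ states with odd $N\ge5$. We also find the $N$-linear analogue of Krivine's complexification constant $\sqrt2$.

\medskip
{\em MSC2020:} 81P40, 42A16, 11A25, 46G25.
\end{abstract}

\section{Introduction}

The authors of \cite{DD+22} replaced the cosine by the $1$-periodic triangle wave given by $\mathcal C(x)=4|x-1/2|-1$ on $[0,1]$, whose dilates are easy to realize by neural networks. The cosine is recovered from these dilates by the formula
\begin{equation}\label{eq:source}
\cos(2\pi x)=\frac{\pi^2}{8}\sum_{m\text{ odd}}\frac{\mu(m)}{m^2}\,\mathcal C(mx),
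\end{equation}
where $\mu$ is the M\"obius function, see also \cite{SV}. Schneider, Ullrich, and Vyb\'\i ral \cite{SUV} used \eqref{eq:source} to move between the two systems on the level of coefficients. For Barron classes, they reduced the change of basis to a Dirichlet convolution on a weighted $\ell_1$-space and computed its norm exactly, see the proof of \cite[Theorem~3]{SUV}.

We show that a norm of this kind is the exact answer to a problem from quantum theory. The problem concerns the following notion, for which we refer to the survey \cite{BCPSW}.

\begin{dfn}
Let $X$ be a set. A function $E\colon X^N\to\R$ is \emph{local} if there are random variables $A_j(x)$, $1\le j\le N$, $x\in X$, with values in $[-1,1]$, defined on one probability space, such that
\[
E(x_1,\dots,x_N)=\E\bigl[A_1(x_1)\cdots A_N(x_N)\bigr]\qquad\text{for all }x_1,\dots,x_N\in X.
\]
\end{dfn}

Suppose that $N$ parties share a GHZ state mixed with white noise, and that party $j$ measures the spin in the equatorial direction $\varphi_j$. The product of the outcomes then has the mean value
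\begin{equation}\label{eq:ghz}
v\cos(\varphi_1+\dots+\varphi_N),
\end{equation}
where $v\in[0,1]$ is called the visibility. Let $v_N$ be the supremum of all $v$ for which \eqref{eq:ghz} is local. This \emph{critical visibility} measures how much noise the experiment tolerates before it stops violating Bell inequalities.

Krivine's theorem \cite{Krivine} gives $v_2=1/\sqrt2$, cf.\ \cite{AGT}. For general $N$, Mermin \cite{Mermin} showed that $v_N$ decays exponentially, and \.Zukowski \cite{Zuk} proved in 1993 that $v_N\le2(2/\pi)^N$. Since then the problem has been studied through inequalities with a growing number of settings and through large computations \cite{ZK,VP,DIB,DVP}. To the best of our knowledge, $v_N$ was not known for any $N\ge3$.

\medskip

Our main aim is to prove that $v_N=V_N$ for all $N\ge4$, where
\begin{equation}\label{eq:VN}
V_N:=\frac{2}{B_N}\Bigl(\frac2\pi\Bigr)^N,\qquad
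B_N:=\sum_{m\text{ odd}}\frac{|\mu(m)|}{m^N}=\frac{\zeta(N)}{(1+2^{-N})\,\zeta(2N)}.
\end{equation}
The connection with \eqref{eq:source} is that the triangle wave is the convolution of two square waves, and hence a local correlation of two parties. The convolution of $N$ square waves is a local correlation of $N$ parties, and so are its dilates. Expanding the cosine in these dilates gives a local model for $v\le V_N$. A Dirichlet inversion of this type, with a different profile, already occurs in Krivine's argument for $N=2$.

The harder part is to show that no other model does better. In Section~\ref{sec:local} we prove that, for $N\ge4$, a correlation with the symmetries of \eqref{eq:ghz} is local exactly when its coefficients in the dilation system have $\ell_1$-norm at most one. The equivalence of norms in \cite{SUV} is thus replaced by an isometry.

\medskip

Section~\ref{sec:ghz} applies this to GHZ states, first for equatorial and then for arbitrary projective measurements. Section~\ref{sec:discussion} relates the results to earlier work and states what remains open, in particular for $N=3$. Section~\ref{sec:forms} gives a consequence for multilinear forms.

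\section{Dilated waves and local correlations}\label{sec:local}

We write $\T=\R/2\pi\Z$, denote the mean value of $f$ over $\T$ by $\langle f\rangle$, and put $\widehat f(k)=\langle f(t)e^{-ikt}\rangle$. Convolutions refer to the normalized measure. The set of odd positive integers is $\Odd$. All sequences are indexed by $\Odd$, and sums over $k,\ell,m$ run over $\Odd$. The character $\chi(k)=(-1)^{(k-1)/2}$ is completely multiplicative on $\Odd$. We shall often use that
\begin{equation}\label{eq:sums}
\sum_{\ell\ge3}\ell^{-2}=\frac{\pi^2}{8}-1<0.234,\qquad
\sum_{\ell\ge3}\ell^{-4}=\frac{\pi^4}{96}-1<0.015.
\end{equation}

\subsection{The dilation system}

Let $N\ge2$. We consider the square wave $\Q(t):=\sgn\cos t$ and its $N$-fold convolution $\W_N:=\Q*\dots*\Q$. Since $\widehat\Q(k)=2\chi(k)/(\pi k)$ for $k\in\Odd$ and the even coefficients vanish,
\[
\W_N(t)=2\Bigl(\frac2\pi\Bigr)^N\sum_k\frac{\chi(k)^N}{k^N}\cos(kt).
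\]
In particular, $\W_2(2\pi x)=\mathcal C(x)$. For $m\in\Odd$ we put $\W_{N,m}(t):=\chi(m)^N\W_N(mt)$.

Let $\mathcal E$ be the space of continuous functions $g\colon\T\to\R$ with $g(-t)=g(t)=-g(t+\pi)$. Such a function is determined by the real sequence
\[
a_k(g):=\Bigl(\frac{\pi\chi(k)}{2}\Bigr)^N\widehat g(k),\qquad k\in\Odd.
\]
If we set $\omega_m(k):=m/k$ for $m\mid k$ and $\omega_m(k):=0$ otherwise, then $a(\W_{N,m})=\omega_m^N$, the power being taken termwise. Following \cite{SUV}, we describe the change of basis by the operator
\[
(Ta)_k:=\sum_{d\mid k}\frac{\mu(d)}{d^N}\,a_{k/d}.
\]
It is defined on all sequences, and it is injective because it is triangular with unit diagonal. Let $e_m$ be the canonical sequences. The identity $\sum_{d\mid\ell}\mu(d)=0$ for $\ell>1$ and the triangle inequality give
\begin{equation}\label{eq:T}
T\omega_m^N=e_m,\qquad \|Ta\|_1\le B_N\|a\|_1,\qquad \|Te_1\|_1=B_N.
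\end{equation}
We define the coefficients of $g\in\mathcal E$ in the dilation system by $c(g):=Ta(g)$.

\begin{lem}\label{lem:model}
Let $N\ge2$ and $g\in\mathcal E$ with $\|c(g)\|_1\le1$. Then there is a random pair $(m,\beta)\in\Odd\times\{0,\pi\}$ with the following property. If, given $(m,\beta)$, the vector $\xi$ is uniformly distributed on $\{\xi\in\T^N:\xi_1+\dots+\xi_N=\beta\}$, then
\begin{equation}\label{eq:model}
g(\varphi_1+\dots+\varphi_N)=\E\prod_{j=1}^N\Q(m\varphi_j-\xi_j).
\end{equation}
Given $(m,\beta)$, any $N-1$ of the $\xi_j$ are independent and uniform on $\T$.
\end{lem}

\begin{proof}
Put $c=c(g)$. The series $\sum_mc_m\W_{N,m}$ converges uniformly, and by \eqref{eq:T} its sum has the coefficient sequence $c$. As $T$ is injective, this sum is $g$.

For fixed $(m,\beta)$, the expectation in \eqref{eq:model} equals
\[
\W_N(mt-\beta)=\cos\beta\cdot\W_N(mt),\qquad t=\varphi_1+\dots+\varphi_N.
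\]
We choose $m$ with probability $|c_m|$, together with the $\beta$ for which $\cos\beta=\chi(m)^N\sgn c_m$. With the remaining probability $1-\|c\|_1$ we take $m=1$ and $\beta$ uniform in $\{0,\pi\}$, which contributes zero. This proves \eqref{eq:model}. The last assertion is immediate.
\end{proof}

\subsection{Fourier coefficients of bounded functions}

For the converse we have to deal with arbitrary responses of the parties. To a measurable $f\colon\T\to[-1,1]$ we associate the sequence
\[
F(k):=\frac\pi2\,\chi(k)\widehat f(k),\qquad k\in\Odd,
\]
and in the same way we associate $F_j$ to $f_j$. From $\langle|\cos|\rangle=2/\pi$ and Parseval's identity for the real function $f$ we get
\begin{equation}\label{eq:basic}
|F(k)|\le1,\qquad \sum_k|F(k)|^2\le\frac{\pi^2}{8}.
\end{equation}
The square wave $f(t)=\chi(m)\Q(mt)$ has $F=\omega_m$. We first show that $F$ is close to $\omega_m$ whenever $F(m)$ is close to one.

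\begin{lem}\label{lem:one}
Let $m\in\Odd$ and suppose that $F(m)=1-\eta$ with $0\le\eta\le0.1$. Then $D:=\omega_m-F$ satisfies, for all $k,\ell\in\Odd$,
\[
|D(m\ell)|\le\ell\eta,\qquad |D(k)|\le2.01\sqrt\eta,\qquad \sum_k|D(k)|^2\le3.16\sqrt\eta.
\]
\end{lem}

\begin{proof}
Almost everywhere we can write $f(t)=\chi(m)\Q(mt)(1-2w(t))$ with $0\le w\le1$. Then
\begin{equation}\label{eq:D}
D(k)=\pi\chi(km)\,\bigl\langle w(t)\Q(mt)e^{-ikt}\bigr\rangle.
\end{equation}
The real and imaginary parts of $D(m)=\eta$ read
\begin{equation}\label{eq:moments}
\pi\bigl\langle w(t)|\cos mt|\bigr\rangle=\eta,\qquad \bigl\langle w(t)\Q(mt)\sin mt\bigr\rangle=0.
\end{equation}

\emph{Step 1.} For odd $\ell$ and real $y$, we have
\[
|e^{i\ell y}-\cos y|\le\frac{|e^{i\ell y}-e^{iy}|+|e^{i\ell y}-e^{-iy}|}{2}
=\Bigl|\sin\frac{(\ell-1)y}{2}\Bigr|+\Bigl|\sin\frac{(\ell+1)y}{2}\Bigr|\le\ell|\sin y|.
\]
With $y=\pi/2-x$ this becomes $|e^{-i\ell x}+i\chi(\ell)\sin x|\le\ell|\cos x|$. By the second identity in \eqref{eq:moments}, we may add $i\chi(\ell)\sin mt$ to the exponential in \eqref{eq:D} for $k=m\ell$. The first identity then gives $|D(m\ell)|\le\ell\eta$.

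\emph{Step 2.} Put $u=\pi\langle w\rangle\in[0,\pi]$. Among all $0\le w\le1$ with this mean, $\langle w(t)|\cos mt|\rangle$ is smallest for the indicator function of $\{|\cos mt|\le\sin(u/2)\}$. Hence
\[
\eta\ge2\bigl(1-\cos(u/2)\bigr)=4\sin^2(u/4),
\]
and $u\le4\arcsin(\sqrt\eta/2)\le2.01\sqrt\eta$, because $\eta\le0.1$. Now \eqref{eq:D} yields $|D(k)|\le u$, and Parseval's identity yields
\[
\sum_k|D(k)|^2\le\frac{\pi^2}{2}\langle w^2\rangle\le\frac{\pi u}{2}\le3.16\sqrt\eta.\qedhere
\]
\end{proof}

For a product of at least four such sequences, the total deviation is linear in the defects. It is essential that the constant in the next lemma is smaller than one.

\begin{lem}\label{lem:stab}
Let $N\ge4$ and $m\in\Odd$. Suppose that $F_j(m)=1-\eta_j$ for $j=1,\dots,N$, where $\eta_j\ge0$ and $\eta:=\eta_1+\dots+\eta_N\le0.1$. Then
\[
\Delta:=\sum_{k\ne m}\Bigl|\prod_{j=1}^NF_j(k)-\omega_m(k)^N\Bigr|\le0.9\,\eta.
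\]
\end{lem}

\begin{proof}
We put $D_j=\omega_m-F_j$ and use Lemma~\ref{lem:one} throughout.

\emph{Step 1.} Let $N=4$ and $\eta\le0.02$. For $1\le r\le4$ we set
\[
\Sigma_{r,j}:=\sum_{k\ne m}\omega_m(k)^{4-r}|D_j(k)|^r,
\]
where $0^0=1$. For $r\le3$ only the indices $k=m\ell$ with $\ell\ge3$ contribute. With $u_j=2.01\sqrt{\eta_j}$ we obtain
\begin{align*}
\Sigma_{1,j}&\le\eta_j\sum_{\ell\ge3}\ell^{-2}\le0.234\,\eta_j,\\
\Sigma_{2,j}&\le\sum_{\ell\ge3}\min\Bigl(\eta_j^2,\frac{u_j^2}{\ell^2}\Bigr)
\le\frac12\int_0^\infty\min\Bigl(\eta_j^2,\frac{u_j^2}{x^2}\Bigr)dx=2.01\,\eta_j^{3/2},\\
\Sigma_{3,j}&\le\eta_j\sum_k|D_j(k)|^2\le3.16\,\eta_j^{3/2},\\
\Sigma_{4,j}&\le u_j^2\sum_k|D_j(k)|^2\le12.77\,\eta_j^{3/2}.
\end{align*}
We expand $\prod_j(\omega_m-D_j)$. By H\"older's inequality, the term which contains exactly the factors $D_j$ with $j\in S$, $|S|=r\ge1$, contributes at most $\prod_{j\in S}\Sigma_{r,j}^{1/r}$ to $\Delta$. For $r\ge2$, Maclaurin's inequality and the concavity of $x\mapsto x^{3/(2r)}$ give
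\[
\sum_{|S|=r}\prod_{j\in S}\eta_j^{3/(2r)}\le\binom4r\Bigl(\frac14\sum_{j=1}^4\eta_j^{3/(2r)}\Bigr)^r\le\binom4r\Bigl(\frac\eta4\Bigr)^{3/2}.
\]
Therefore,
\[
\Delta\le0.234\,\eta+\frac{6\cdot2.01+4\cdot3.16+12.77}{8}\,\eta^{3/2}
\le\bigl(0.234+4.69\sqrt{0.02}\bigr)\eta\le0.9\,\eta.
\]

\emph{Step 2.} Let $N=4$ and $0.02\le\eta\le0.1$. For $\ell\in\{3,5\}$, the term of $\Delta$ with $k=m\ell$ is at most
\[
\prod_{j=1}^4\Bigl(\frac1\ell+\ell\eta_j\Bigr)-\frac1{\ell^4}\le\Bigl(\frac1\ell+\frac{\ell\eta}{4}\Bigr)^4-\frac1{\ell^4}.
\]
Let $I=\Odd\setminus\{m,3m,5m\}$. Since $|F_j(m\ell)|^2\ge\ell^{-2}-2\eta_j$ for every $\ell$, we get from \eqref{eq:basic} that
\[
\sum_{k\in I}|F_j(k)|^2\le\frac{\pi^2}{8}-1-\frac19-\frac1{25}+6\eta_j\le0.0826+6\eta_j.
\]
H\"older's inequality, the estimate $\|\cdot\|_4\le\|\cdot\|_2$ for sequences, and the inequality between the geometric and arithmetic means imply
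\[
\sum_{k\in I}\prod_{j=1}^4|F_j(k)|\le\prod_{j=1}^4(0.0826+6\eta_j)^{1/2}\le(0.0826+1.5\,\eta)^2.
\]
Moreover, $\sum_{k\in I}\omega_m(k)^4=\sum_{\ell\ge7}\ell^{-4}<0.0008$. Altogether, $\Delta\le H(\eta)$ with
\[
H(\eta):=\Bigl(\frac13+\frac{3\eta}4\Bigr)^4-\frac1{81}+\Bigl(\frac15+\frac{5\eta}4\Bigr)^4-\frac1{625}+(0.0826+1.5\,\eta)^2+0.0008.
\]
The function $H$ is convex, $H(0.02)<0.017$, and $H(0.1)<0.081$. Thus $H(\eta)\le0.9\,\eta$ holds at both endpoints of $[0.02,0.1]$, and hence on the whole interval.

\emph{Step 3.} For $N>4$ we use induction and the identity
\[
\prod_{j=1}^NF_j-\omega_m^N=F_N\Bigl(\prod_{j=1}^{N-1}F_j-\omega_m^{N-1}\Bigr)-D_N\,\omega_m^{N-1}.
\]
As $|F_N|\le1$, it gives $\Delta\le0.9(\eta-\eta_N)+\eta_N\sum_{\ell\ge3}\ell^{2-N}\le0.9\,\eta$.
\end{proof}

We can now prove the central estimate.

\begin{prop}\label{prop:key}
Let $N\ge4$, let $f_1,\dots,f_N\colon\T\to[-1,1]$ be measurable, and put $a_k:=\re\prod_{j=1}^NF_j(k)$. Then $\|Ta\|_1\le1$.
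\end{prop}

\begin{proof}
Put $P_k=\prod_j|F_j(k)|$. By \eqref{eq:basic} and H\"older's inequality,
\begin{equation}\label{eq:half}
\sum_k\sqrt{P_k}\le\sum_k\prod_{j=1}^4|F_j(k)|^{1/2}\le\frac{\pi^2}{8}.
\end{equation}
In particular, $P:=\max_kP_k$ is attained at some $m\in\Odd$. Note also that $B_N<1.015$ by \eqref{eq:sums}.

\emph{Step 1.} Let $P\le0.905$ and put $x=\sqrt P$. If $x\le\pi^2/16$, then \eqref{eq:half} gives $\sum_kP_k\le x\pi^2/8<0.77$. Otherwise we use
\[
\sum_kP_k\le x^2+\Bigl(\frac{\pi^2}8-x\Bigr)^2\le0.905+0.2824^2<0.985,
\]
where the middle expression is increasing for $x\ge\pi^2/16$. In both cases, \eqref{eq:T} yields $\|Ta\|_1\le1.015\cdot0.985<1$.

\emph{Step 2.} Let $P>0.905$. We put $\eta_j=1-|F_j(m)|$ and $\eta=\sum_j\eta_j$. From $P\le e^{-\eta}$ and $e^{-0.1}<0.905$ we get $\eta<0.1$ and $1-P\ge\eta-\eta^2/2\ge0.95\,\eta$.

Translating $f_j$ by $t_j$ multiplies $F_j(k)$ by $e^{ikt_j}$. We choose $t_j$ with $e^{imt_j}F_j(m)=1-\eta_j$ and apply Lemma~\ref{lem:stab} to the translated functions. With $t_*=t_1+\dots+t_N$, we multiply the $k$-th term by $e^{-ikt_*}$ and take real parts. This gives
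\begin{equation}\label{eq:near}
\sum_{k\ne m}\bigl|a_k-\omega_m(k)^N\cos(kt_*)\bigr|\le0.9\,\eta\le0.95\,(1-P).
\end{equation}
Furthermore, $a_m=P\cos\alpha$ with $\alpha=mt_*$.

\emph{Step 3.} For odd $\ell$ we have
\[
|\cos\ell\alpha-\cos\alpha|=2\Bigl|\sin\frac{(\ell+1)\alpha}2\,\sin\frac{(\ell-1)\alpha}2\Bigr|
\le\frac{\ell^2-1}{2}\sin^2\alpha\le\ell^2(1-|\cos\alpha|).
\]
The sequence $r:=a-a_m\omega_m^N$ vanishes at $m$. By \eqref{eq:near} and \eqref{eq:sums},
\begin{align*}
\|r\|_1&\le0.95\,(1-P)+\sum_{\ell\ge3}\ell^{-N}|\cos\ell\alpha-P\cos\alpha|\\
&\le0.965\,(1-P)+0.234\,(1-|\cos\alpha|).
\end{align*}
Finally, $Ta=a_me_m+Tr$ by \eqref{eq:T}. Since $0.965\,B_N<1$ and $0.234\,B_N<P$, we conclude that
\[
\|Ta\|_1\le P|\cos\alpha|+(1-P)+P(1-|\cos\alpha|)=1.\qedhere
\]
\end{proof}

\subsection{Characterization of local correlations}

We denote by $X_M=\{2\pi n/M:0\le n<M\}\subset\T$ the set of $M$ equidistant angles.

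\begin{thm}\label{thm:main}
Let $N\ge4$ and $g\in\mathcal E$. Then $g(\varphi_1+\dots+\varphi_N)$ is local on $\T^N$ if, and only if, $\|c(g)\|_1\le1$. If $\|c(g)\|_1>1$, then already its restriction to $X_M^N$ fails to be local for all sufficiently large $M$.
\end{thm}

\begin{proof}
Sufficiency is Lemma~\ref{lem:model}. Conversely, suppose that the restriction to $X_M^N$ is local for infinitely many $M$. For each such $M$, we extend the random variables $A_j(x)$, $x\in X_M$, to random step functions $f_j^M$ on $\T$ which are constant on the intervals $[x,x+2\pi/M)$.

Since $g$ is uniformly continuous, $\E\prod_jf_j^M(\varphi_j)$ converges uniformly to $g(\varphi_1+\dots+\varphi_N)$ along these $M$. We compare the Fourier coefficients at $(k,\dots,k)\in\Z^N$ and obtain
\[
a_k^M:=\E\,\re\prod_{j=1}^NF_j^M(k)\longrightarrow a_k(g)\qquad\text{for every }k\in\Odd.
\]
Proposition~\ref{prop:key} and the triangle inequality give $\|Ta^M\|_1\le1$. Each coordinate of $Ta^M$ involves only finitely many coordinates of $a^M$, so $Ta^M\to c(g)$ coordinatewise. By Fatou's lemma, $\|c(g)\|_1\le1$.
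\end{proof}

\begin{rem}\label{rem:three}
The assumption $N\ge4$ in Theorem~\ref{thm:main} is necessary. The function $g_\delta(t)=\frac12(\W_N(t+\delta)+\W_N(t-\delta))$ belongs to $\mathcal E$ and gives a local correlation. It has $a_k(g_\delta)=k^{-N}\cos k\delta$. Thus $c_1(g_\delta)=\cos\delta$, and $c_\ell(g_\delta)=\ell^{-N}(\cos\ell\delta-\cos\delta)$ for odd primes $\ell$. For every finite set $L$ of odd primes, we get
\[
\|c(g_\delta)\|_1\ge1+\frac{\delta^2}{2}\Bigl(\sum_{\ell\in L}\frac{\ell^2-1}{\ell^N}-1\Bigr)+O_L(\delta^4).
\]
The reciprocals of the primes are not summable. Hence, for $N\le3$, the right-hand side exceeds one for a suitable $L$ and small $\delta>0$. This is the counterpart of the divergence which restricts the smoothness in \cite[Theorem~3]{SUV} to $s<1$.
\end{rem}

\section{Thresholds for GHZ states}\label{sec:ghz}

We now apply Theorem~\ref{thm:main} to quantum states. The main results are Theorems~\ref{thm:equator} and~\ref{thm:channel}.

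Let $\Psi_N$ be the projection onto $(|0\dots0\rangle+|1\dots1\rangle)/\sqrt2\in(\C^2)^{\otimes N}$. A nontrivial projective measurement of a qubit has the outcomes $\pm1$ and is given by an observable
\[
O(n)=\begin{pmatrix}z&se^{-i\varphi}\\ se^{i\varphi}&-z\end{pmatrix},\qquad
n=(s\cos\varphi,s\sin\varphi,z),\quad s=\sqrt{1-z^2}.
\]
It is \emph{equatorial} if $z=0$. If party $j$ measures $O(n_j)$ on a state $\varrho$, the joint distribution of the outcomes is determined by the correlators
\[
E_S:=\operatorname{tr}\Bigl(\varrho\bigotimes_{j\in S}O(n_j)\Bigr),\qquad\emptyset\ne S\subset[N]:=\{1,\dots,N\},
\]
where the identity acts on the remaining factors. For $\varrho=\Psi_N$, direct calculation gives
\begin{equation}\label{eq:ES}
E_S=\mathbf 1_{\{|S|\text{ even}\}}\prod_{j\in S}z_j+\mathbf 1_{\{S=[N]\}}\,s_1\cdots s_N\cos(\varphi_1+\dots+\varphi_N).
\end{equation}

\begin{dfn}
A state is \emph{local} for a set of projective measurements if there are random variables $A_j(n)\in[-1,1]$ such that $E_S=\E\prod_{j\in S}A_j(n_j)$ for all nonempty $S$ and all $n_1,\dots,n_N$ from this set.
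\end{dfn}

This is the usual notion of a local hidden variable model. Given the shared randomness, party $j$ answers $\pm1$ with probability $(1\pm A_j(n_j))/2$, independently of the others.

\subsection{Equatorial measurements}

We first consider white noise, that is, the states
\[
\varrho_v:=v\Psi_N+(1-v)2^{-N}I,\qquad0\le v\le1.
\]
Their correlators are those in \eqref{eq:ES} multiplied by $v$.

\begin{thm}\label{thm:equator}
Let $N\ge4$. The correlation \eqref{eq:ghz} is local if, and only if, $v\le V_N$. The same condition is necessary and sufficient for $\varrho_v$ to be local for all equatorial measurements. In particular, $v_N=V_N$ and
\[
v_4=\frac{34}{105},\qquad v_5=\frac{2\pi^5}{2835\,\zeta(5)},\qquad v_6=\frac{1382}{10395}.
\]
For $N\in\{2,3\}$ the condition $v\le V_N$ is still sufficient.
\end{thm}

\begin{proof}
For $g(t)=v\cos t$ we have $a(g)=\frac v2(\frac\pi2)^Ne_1$, and therefore $\|c(g)\|_1=v/V_N$ by \eqref{eq:T}. The assertions on \eqref{eq:ghz} follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:model}. For equatorial measurements, $E_S=0$ for all nonempty $S\ne[N]$. The model \eqref{eq:model} reproduces these correlators as well, because $\langle\Q\rangle=0$ and the $\xi_j$, $j\in S$, are conditionally independent and uniform.
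\end{proof}

\begin{rem}
An optimal Bell inequality can be written down with the Liouville function $\lambda$, the completely multiplicative function which equals $-1$ at every prime. For $a\in\ell_1$ we have $\sum_k\lambda(k)(Ta)_k=B_N\sum_k\lambda(k)a_k$. Hence Proposition~\ref{prop:key} gives
\[
\Bigl|\sum_{k\in\Odd}\lambda(k)\chi(k)^N\re\prod_{j=1}^N\widehat f_j(k)\Bigr|\le\frac{V_N}{2}
\]
for $N\ge4$ and all measurable $f_j\colon\T\to[-1,1]$. The corresponding value for \eqref{eq:ghz} is $v/2$.
\end{rem}

\subsection{Arbitrary projective measurements}

Let $v_N^*$ be the supremum of all $v$ for which $\varrho_v$ is local for all projective measurements. It differs from $v_N$ by a relative error which is exponentially small.

\begin{cor}\label{cor:white}
For $N\ge4$ we have
\[
\frac{V_N}{1+V_N}\le v_N^*\le V_N.
\]
In particular, $v_N^*\sim2(2/\pi)^N$ as $N\to\infty$.
\end{cor}

\begin{proof}
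The upper bound follows from Theorem~\ref{thm:equator}. Now let $v/(1-v)\le V_N$. With probability $v$ we take $A_j=\varepsilon z_j$, where $\varepsilon$ is a common uniform random sign. With probability $1-v$ we take $A_j=s_j\Q(m\varphi_j-\xi_j)$, with the variables of Lemma~\ref{lem:model} for $g(t)=\frac{v}{1-v}\cos t$. The two cases produce the two terms of \eqref{eq:ES}, each multiplied by $v$.
\end{proof}

For noise which acts on each qubit separately, we can obtain exact thresholds. Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices. For $|q|\le1$ and $0\le p\le(1+q)/2$, let $\Lambda_{p,q}$ be the qubit channel which fixes $I$, multiplies $\sigma_x$ and $\sigma_y$ by $p$, and multiplies $\sigma_z$ by $q$. The correlators of
\[
\varrho_{p,q}:=\Lambda_{p,q}^{\otimes N}(\Psi_N)
\]
arise from \eqref{eq:ES} by replacing $s_j$ by $ps_j$ and $z_j$ by $qz_j$.

We shall produce the factors $s_j$ by blurring the square waves. The next lemma shows that this leaves enough room in $[-1,1]$ to produce the terms with $z_j$ at no further cost.

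\begin{lem}\label{lem:room}
Let $\tau\ge0$, $s=e^{-\tau^2/2}$, and $m\in\Odd$. Put $h_{m,s}(t):=\E\,\Q(t+m\tau G)$, where $G$ is a standard Gaussian variable. Then
\[
R_{m,s}:=1-\langle|h_{m,s}|\rangle\ge\frac12\sqrt{1-s^2}.
\]
The same is true for $s=0$ if we put $h_{m,0}:=0$.
\end{lem}

\begin{proof}
The cases $s\in\{0,1\}$ are trivial. Otherwise, $h_{m,s}$ arises from $\Q$ by the heat flow. It is odd about $\pm\pi/2$, so by the maximum principle it has the same sign as $\Q$. Consequently,
\[
\langle|h_{m,s}|\rangle=\langle h_{m,s}\Q\rangle=\E\,\W_2(m\tau G)=\frac8{\pi^2}\sum_k\frac{s^{k^2m^2}}{k^2},
\]
and $R_{m,s}\ge R_{1,s}\ge1-s$. If $\tau>\pi/3$, then $s<3/5$ and $1-s\ge\frac12\sqrt{1-s^2}$.

Let $\tau\le\pi/3$. We use $\W_2(t)=1-\frac2\pi\dist(t,2\pi\Z)$ and $\dist(t,2\pi\Z)\ge|t|-2(|t|-\pi)_+$. Since $\E|G|>0.797$ and $\E(|G|-3)_+<0.001$, we get
\[
R_{1,s}\ge\frac{2\tau}{\pi}\bigl(\E|G|-2\,\E(|G|-3)_+\bigr)\ge\frac\tau2\ge\frac12\sqrt{1-e^{-\tau^2}}.\qedhere
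\]
\end{proof}

\begin{thm}\label{thm:channel}
Let $N\ge5$ be odd, $|q|\le1/2$, and $0\le p\le(1+q)/2$. Then $\varrho_{p,q}$ is local for all projective measurements if, and only if, $p^N\le V_N$.
\end{thm}

\begin{proof}
Equatorial measurements give \eqref{eq:ghz} with $v=p^N$, so the condition is necessary by Theorem~\ref{thm:equator}. Assume now that $p^N\le V_N$.

\emph{Step 1.} We take $(m,\beta,\xi)$ from Lemma~\ref{lem:model} for $g(t)=p^N\cos t$, together with an independent uniform sign $\varepsilon$. We define $A_j(n_j):=H_j+\varepsilon K_j$, where
\[
H_j:=h_{m,s_j}(m\varphi_j-\xi_j),\qquad K_j:=\frac{qz_j}{R_{m,s_j}}\,(1-|H_j|),
\]
and $K_j:=0$ if $z_j=0$. By Lemma~\ref{lem:room}, $|qz_j|\le R_{m,s_j}$, and so $|A_j(n_j)|\le1$. As functions of $\xi_j$, the term $H_j$ changes sign under the shift by $\pi$, whereas $K_j$ is $\pi$-periodic with mean value $qz_j$.

\emph{Step 2.} Let $\emptyset\ne S\ne[N]$. Given $(m,\beta,\varepsilon)$, the $\xi_j$ with $j\in S$ are independent and uniform. Hence
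\[
\E\prod_{j\in S}A_j(n_j)=\E\,\varepsilon^{|S|}\prod_{j\in S}qz_j,
\]
which is the required correlator.

\emph{Step 3.} For $S=[N]$ we expand $\prod_j(H_j+\varepsilon K_j)$. A term which contains both some $H_i$ and some $K_j$ has expectation zero. Indeed, it changes sign under $(\xi_i,\xi_j)\mapsto(\xi_i+\pi,\xi_j-\pi)$, and this map preserves the conditional distribution of $\xi$. The term $\varepsilon^N\prod_jK_j$ has expectation zero because $N$ is odd.

It remains to compute $\E\prod_jH_j$. If all $s_j=e^{-\tau_j^2/2}$ are positive, then \eqref{eq:model} gives, with independent standard Gaussian variables $G_j$,
\[
\E\prod_{j=1}^NH_j=p^N\,\E\cos\Bigl(\sum_{j=1}^N(\varphi_j+\tau_jG_j)\Bigr)=p^Ns_1\cdots s_N\cos(\varphi_1+\dots+\varphi_N).
\]
If some $s_j=0$, then the first and the last expression both vanish. As $N$ is odd, this is the required value of $E_{[N]}$.
\end{proof}

\begin{rem}\label{rem:pauli}
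The two-Pauli channel $\varrho\mapsto p\varrho+\frac{1-p}{2}(\sigma_x\varrho\sigma_x+\sigma_y\varrho\sigma_y)$ is $\Lambda_{p,2p-1}$. For odd $N\ge5$ and $1/4\le p\le1$, the resulting state is local for all projective measurements exactly when $p\le V_N^{1/N}$. Indeed, Theorem~\ref{thm:channel} covers $p\le3/4$, its necessity part holds for every $q$, and $V_N<(3/4)^N$. For $N=5$ the threshold is $0.7306\dots$.

This threshold lies strictly inside the entangled range. Fully separable states satisfy $|\langle0\dots0|\varrho|1\dots1\rangle|\le2^{-N}$, while this entry of $\varrho_{p,q}$ equals $p^N/2$. Thus $\varrho_{p,q}$ is entangled for $p^N>2^{1-N}$, and $2^{1-N}<V_N$.
\end{rem}

\section{Discussion}\label{sec:discussion}

We compare the two types of results with earlier work.

\subsection{Equatorial measurements}

Mermin's inequality \cite{Mermin} gives $v_N\le2^{(1-N)/2}$ for odd $N$, and three settings per party improve the exponential rate \cite{ZK}. \.Zukowski's bound $v_N\le2(2/\pi)^N$ from \cite{Zuk} is, in our notation, the estimate $|F_j(1)|\le1$. Theorem~\ref{thm:equator} shows that for $N\ge4$ this bound is too large by exactly the factor $B_N=1+3^{-N}+O(5^{-N})$. The order of magnitude alone is elementary: drawing $\beta$ in \eqref{eq:model} from $\T$ with density $1+\cos\beta$, with $m=1$, gives a model for $v=(2/\pi)^N$.

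The closest earlier work known to us is that of Designolle, V\'ertesi, and Pokutta \cite{DVP}. They use the symmetry of measurements forming a regular polygon to compute facets of a symmetrized local polytope, and they obtain numerical bounds for $3\le N\le10$. Theorem~\ref{thm:main} identifies the corresponding set for a continuum of settings. For every $N\ge4$ it is the $\ell_1$-ball with vertices $\pm\W_{N,m}$.

On the analytic side, the link between dilation systems and Dirichlet series is classical \cite{HLS}, and general profiles have recently been treated in \cite{BS}. These results compare a dilation system with the trigonometric one. They do not address its optimality among all bounded responses, which is the content of Proposition~\ref{prop:key}.

We do not determine $v_3$. Theorem~\ref{thm:equator} only gives
\[
v_3\ge\frac{2\pi^3}{105\,\zeta(3)}=0.49132\dots,
\]
which is very close to the numerical upper bound of about $0.4913$ from \cite{DVP}. Remark~\ref{rem:three} shows that our proof of the converse does not extend to this case. For $N=2$ the formula itself fails, since $V_2=2/3<1/\sqrt2$.

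\subsection{Arbitrary projective measurements}

Full separability gives $v_N^*\ge(1+2^{N-1})^{-1}$, see \cite{DC}. This is exponentially smaller than \.Zukowski's upper bound. Corollary~\ref{cor:white} closes the gap up to a factor tending to one. For $N=3$, good numerical models were constructed in \cite{DIB}.

Exact thresholds are rare in this area, see the survey \cite{ADA}. For the two-qubit Werner states, for instance, the threshold is the reciprocal of the Grothendieck constant of order three \cite{AGT}. We are not aware of an earlier family of noisy GHZ states whose threshold for all projective measurements is known in closed form and lies inside the entangled range, as in Remark~\ref{rem:pauli}. We leave open the exact value of $v_N^*$, the case of even $N$ in Theorem~\ref{thm:channel}, and the extension to general (POVM) measurements.

\section{Complexification of multilinear forms}\label{sec:forms}

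Finally, we give a consequence which does not refer to quantum theory. Let
\[
U(x^1,\dots,x^N)=\sum_{i_1,\dots,i_N=1}^Mu_{i_1\dots i_N}\,x^1_{i_1}\cdots x^N_{i_N}
\]
have real coefficients. We denote by $\|U\|_\R$ and $\|U\|_\C$ the suprema of $|U|$ over real and over complex vectors with entries of modulus at most one. General complexification results give $\|U\|_\C\le2^{N-1}\|U\|_\R$, see \cite{MST}. For $N=2$, the best constant is $\sqrt2$ by \cite{Krivine}.

\begin{cor}
Let $N\ge4$. The smallest constant $K_N$ such that $\|U\|_\C\le K_N\|U\|_\R$ holds for all $M$ and all real $N$-linear forms $U$ is
\[
K_N=\frac1{V_N}=\frac{\pi^N}{2(2^N+1)}\cdot\frac{\zeta(N)}{\zeta(2N)}.
\]
In particular, $K_4=105/34$.
\end{cor}

\begin{proof}
The complex supremum is attained at unimodular entries. After multiplying $x^1$ by a phase, we see that
\[
\|U\|_\C=\max_{\varphi}\sum u_{i_1\dots i_N}\cos(\varphi^1_{i_1}+\dots+\varphi^N_{i_N}).
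\]
Inserting the model \eqref{eq:model} for $V_N\cos t$ gives $V_N\|U\|_\C\le\|U\|_\R$.

Now let $V_N<v\le1$. By Theorem~\ref{thm:main}, the restriction of \eqref{eq:ghz} to some $X_M^N$ is not local. The local functions on $X_M^N$ form the convex hull of the products of sign vectors, which is a symmetric polytope. A separating functional is therefore a real form $U$ with
\[
\|U\|_\R<v\sum u_{i_1\dots i_N}\cos\frac{2\pi(i_1+\dots+i_N)}{M}\le v\,\|U\|_\C.
\]
Hence $K_N>1/v$, and we let $v$ decrease to $V_N$.
\end{proof}

\end{document}
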